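# Sharp Breakdown Asymptotics of Nonparametric M-regression with Scale Parameter for Gaussian Functional Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many observations must be corrupted before the kernel M-estimator with a local scale parameter fails at a prescribed proportion of the curves to be predicted. The covariates are strongly mixing, with a Gaussian law on a Hilbert space. We assume that the local sample size is large relative to the dependence and that the eigenvalues decay slowly, for instance with consecutive ratios tending to one. We obtain a two-term expansion of the logarithm of the breakdown point. When only responses are corrupted, the first term is an explicit relative entropy, and the robustness of the scale estimator enters only the second. When whole pairs are corrupted, under a further tail condition on the eigenvalues, the first term is the small ball exponent minus the Kolmogorov $\epsilon$-entropy of the law. For regularly varying eigenvalues of index less than $-1$, both breakdown points are, to logarithmic order, explicit powers of the small ball probability. For Brownian curves the exponents are $(7-4\sqrt3)/3$ and $1-64/(9\pi^2)$.

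**Keywords:** Breakdown point; Scale parameter; Functional dependent data; Small ball probability; Kolmogorov entropy

**MSC 2010 No.:** 62G35, 62G08, 60G15

## 1. Introduction

Kernel regression predicts a scalar response from a curve by averaging the responses of nearby curves (see Ferraty and Vieu (2006)). To resist outliers, the average is replaced by a local M-estimator, standardized by the local median absolute deviation (MAD). This proposal of Boente and Fraiman (1989) was studied for functional covariates by Azzedine et al. (2008) with known scale, and by Boente and Vahnovan (2015) with unknown scale. Mebsout et al. (2020) consider strongly mixing data, with rates expressed through small ball probabilities and entropy. They illustrate robustness by multiplying some responses by 100 and observing that the error on a test sample changes little.

That experiment suggests a question: how many observations must be altered, and which ones, to ruin a given proportion of the forecasts? At a single curve, one half of the local weight is needed. In $\mathbb R^d$, with a design density bounded above and below, Zhao and Wan (2024) show that $m$ corrupted responses add at most order $m/n$, up to logarithms, to the integrated squared error of a truncated Huber estimator. In high dimension, however, a few points can be neighbours of very many others (Newman et al. (1983), Radovanović et al. (2010)), and the density theorem can fail for a Gaussian measure (Preiss (1981)). These results do not determine the breakdown point.

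We determine it to second order, for Gaussian curves with slowly decaying eigenvalues, in two contamination models. On the one hand, for corrupted responses, we identify the curves to be attacked and prove that no other choice does better. On the other hand, for corrupted pairs and under a tail condition on the eigenvalues, we show that the best attack places the false curves as an optimal quantizer would.

Several tools come from elsewhere. The law of a close match in a random codebook, and its relative entropy, were studied for stationary sources by Zamir and Rose (2001) and Kontoyiannis and Zamir (2006). The logarithmic asymptotics of Gaussian balls with random centres are due to Dereich (2003) and Dereich and Lifshits (2005), and Rozovskii (2009) treats noncentred balls by local limit theorems. The entropy formula is that of Kolmogorov (1956) (see also Luschgy and Pagès (2004)). Lemma 3.6 adapts the tilted information argument of Kostina and Verdú (2012).

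Section 2 defines the estimator and its breakdown points. Section 3 contains the two expansions and their proofs. Section 4 computes the exponents.

## 2. Basic definitions and notation

Let $(X_i,Y_i)_{i\le n}$ take values in $\mathcal F\times\mathbb R$, where $\mathcal F$ is a separable Hilbert space with distance $d$. Let $\mu$ be the law of $X_1$, let $X\sim\mu$ be independent of the sample, and put $\phi_x(h)=\mu\{y:d(x,y)<h\}$. The weights are

$$w_i(x)=\frac{K(d(x,X_i)/h)}{\sum_{l\le n}K(d(x,X_l)/h)}.$$

Let $\widehat m(x)$ be the lower median of the $Y_i$ under these weights. Fix $\rho\in(0,1/2]$, and let $\widehat s(x)$ be the weighted lower quantile of order $1-\rho$ of the $|Y_i-\widehat m(x)|$. The MAD corresponds to $\rho=1/2$, and smaller $\rho$ gives a less robust scale. The estimator $\widehat\theta(x)$ is the midpoint of the set of zeros of

$$\widehat\Psi(a)=\sum_{i=1}^n w_i(x)\,\psi\Big(\frac{Y_i-a}{\widehat s(x)}\Big).$$

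We put $\widehat\theta(x)=\widehat m(x)$ if $\widehat s(x)=0$, and $\widehat\theta(x)=0$ if all kernel values vanish.

Fix $\delta\in(0,1)$. We say that $m$ changes *cause breakdown* if, for every $M$, some sample obtained by at most $m$ changes satisfies

$$\mu\{x:|\widehat\theta(x)|>M\}\ge\delta .$$

The smallest such $m/n$ is denoted by $\varepsilon_n^{Y}(\delta)$ when a change replaces a response, and by $\varepsilon_n^{XY}(\delta)$ when it replaces a pair. It is set to 1 if no such $m$ exists. These are the replacement breakdown points, in the sense of Donoho and Huber (1983), of a quantile of the absolute forecast. The changes may depend on the whole sample. Probability statements about them are understood in outer probability.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of $\mu$. For small $h$, define $t=t(h)$ by

$$V:=th^2=\sum_j u_j(2-u_j),\qquad u_j=\frac{t\lambda_j}{1+t\lambda_j}.\tag{1}$$

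The right side divided by $t$ decreases to zero, so $t$ is unique and tends to infinity as $h\to0$. Put $b_j=u_j(1-u_j)$, $v_j=1-b_j$, and

$$L=\frac12\sum_j\big[-\log(1-u_j)-b_j\big],\qquad D=\frac12\sum_j\big[-\log(1-b_j)-b_j\big].$$

We shall see that $-\log\phi_X(h)=L+O_P(\sqrt L)$, so $\phi(h):=e^{-L}$ is the typical small ball probability. Finally, define $r=r(h)$ and $R$ by

$$h^2=\sum_j\min(\lambda_j,1/r),\qquad R=\frac12\sum_j\log^+(r\lambda_j).$$

By Kolmogorov's formula, $R$ is the $\epsilon$-entropy of $\mu$ at accuracy $h$. This is the least mutual information between $X$ and a random curve $X'$ with $\mathbb E\,d^2(X,X')\le h^2$.

## 3. Main results

Below, $c$ and $C$ are positive constants independent of $n$, and $z_\delta=\Phi^{-1}(1-\delta)$, where $\Phi$ is the standard normal distribution function. We use the following assumptions.

**(H1)** The sequence $(X_i)$ is strictly stationary, with strong mixing coefficients $\alpha(k)$, where $\alpha(0)=1$. The law $\mu$ is Gaussian and infinite-dimensional, with injective covariance.

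**(H2)** $\psi$ is odd, bounded, continuous, nondecreasing, and positive on $(0,\infty)$.

**(H3)** $K$ is measurable and vanishes outside $[0,1)$. For some $p\ge0$, we have $c(1-u^2)^p\le K(u)\le C(1-u^2)^p$ on $[0,1)$.

**(H4)** $h=h_n\to0$ and, in probability,
$$\frac1{n\phi_X(h)^2}\sum_{k=0}^{n-1}\min\{\alpha(k),\phi_X(h)\}\to0 .$$

**(H5)** $D\to\infty$.

**(H6)** $\sum_{j>m}\lambda_j\le Cm\lambda_m$ for all $m\ge1$.

Nothing is assumed about the responses. Assumption (H3) covers the two usual types of kernel, with $p=0$ and $p=1$. Assumption (H4) implies $n\phi_X(h)\to\infty$ in probability. If $\alpha(k)=O(k^{-a})$ with $a>1$, the sum in (H4) is $O(\phi_X(h)^{1-1/a})$, so $h\to0$ and $\limsup L/\log n<a/(a+1)$ suffice. Assumption (H5) holds when $\lambda_{j+1}/\lambda_j\to1$, since the number of $j$ with $1\le t\lambda_j\le2$ then tends to infinity.

### 3.1. Corrupted responses

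Define

$$\tau^2=\sum_j u_j^2(6-4u_j),\qquad \gamma=\frac1{\tau^2}\sum_j\frac{b_j^2(1-2u_j)}{v_j},$$

$$\sigma_1^2=2\sum_j b_j^2\Big(\gamma-\frac{u_j^2}{2v_j}\Big)^2,\qquad \sigma_2^2=\frac12\sum_j b_j^2\Big(1-\frac{u_j^4}{v_j^2}\Big)-\gamma^2\tau^2 .$$

We have $b^2/2\le-\log(1-b)-b\le b^2/(2(1-b))$, together with $b_j\le1/4$ and $(1-u_j)^2\le v_j$. Hence

$$3D\le\sum b_j^2\le4D,\qquad 4D\le\sum u_j^2\le\tfrac43L,\qquad 2\sum u_j^2\le\tau^2\le6\sum u_j^2.\tag{2}$$

In particular $|\gamma|\le2/3$, and $\sigma_1,\sigma_2=O(\sqrt D)$. The nonnegativity of $\sigma_2^2$ is shown in the proof of Lemma 3.3.

**Theorem 3.1.**

*Assume (H1)–(H5). Then, for every $\delta\in(0,1)$ and $\rho\in(0,1/2]$,*

$$\log\frac1{\varepsilon_n^Y(\delta)}=D+\sigma_1z_\delta+\sigma_2z_\rho+o_P(\sqrt D).$$

*For the MAD, the term $\sigma_2z_\rho$ vanishes.*

**Proof:**

By passing to subsequences we may assume that $\sigma_i/\sqrt D\to\varsigma_i\ge0$. We need four lemmas. The first reduces the problem to the weight carried by the altered observations. Put $Y^*=\max_i|Y_i|$ for the original sample.

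**Lemma 3.1.**

*Let $\omega$ be the total weight, at $x$, of the altered observations.*

*a) If $\omega\le\rho'<\rho$, then $|\widehat\theta(x)|\le C(\rho',\psi)Y^*$.*

*b) If $\omega>\rho$ and all altered responses equal $M$, then $\widehat\theta(x)\ge cM$ for $M\ge M_0$. Here $c$ and $M_0$ do not depend on $x$.*

**Proof:**

a) We have $|\widehat m|\le Y^*$ and $\widehat s\le2Y^*$, which settles the case $\widehat s=0$. Otherwise choose $A$ with $(1-\rho')\psi(A)>\rho'\sup\psi$. Then $\widehat\Psi(a)<0$ for $a\ge Y^*+A\widehat s$, and $\widehat\Psi(a)>0$ for $a\le-Y^*-A\widehat s$.

b) Let $M>3Y^*$. If $|\widehat m|\le Y^*$, the unaltered observations weigh less than $1-\rho$, so $\widehat s=M-\widehat m$. Otherwise $\widehat m=M$. In that case either $\widehat s=0$ and $\widehat\theta=M$, or $|\widehat s-M|\le Y^*$.

It remains to consider $M/2\le\widehat s\le2M$. For $a\le cM$ with $c\le1/2$,

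$$\widehat\Psi(a)\ge\rho\,\psi(1/4)-\psi(2c+2Y^*/M).$$

This is positive for small $c$ and large $M$. ∎

**Lemma 3.2.**

*Let $\zeta_j$ be independent standard normal variables. With square summable coefficients depending on $n$, put*

$$U=\sum_j\{f_j(\zeta_j^2-1)+g_j\zeta_j\},\qquad U'=\sum_j\{f'_j(\zeta_j^2-1)+g'_j\zeta_j\}.$$

*a) If $0<\max f_j^2\le\frac14\sum f_j^2$, then $U$ has a density bounded by $\frac12(\sum f_j^2)^{-1/2}$.*

*b) Suppose that $\max(|f_j|+|f_j'|)\to0$ and $\liminf\sum f_j^2>0$. Suppose also that $\operatorname{Var}U\to1$, $\operatorname{Cov}(U,U')\to0$ and $\operatorname{Var}U'\to\varsigma^2$. Then, for every real $\omega$, the measure $\mathbb E[e^{i\omega U'};U\in dw]$ has a density which converges uniformly to $e^{-\varsigma^2\omega^2/2}\Phi'(w)$.*

**Proof:**

We have

$$\mathbb Ee^{i\{f(\zeta^2-1)+g\zeta\}}=(1-2if)^{-1/2}\exp\Big(-if-\frac{g^2}{2(1-2if)}\Big),\tag{3}$$

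whose modulus is at most $(1+4f^2)^{-1/4}$. Put $F=\frac14\sum f_j^2$. If every $f_j^2\le F$, Bernoulli's inequality gives $\prod_j(1+zf_j^2)\ge(1+zF)^4$ for $z\ge0$. Thus $|\mathbb Ee^{i\xi U}|\le(1+4\xi^2F)^{-1}$, and Fourier inversion proves a).

For b), the logarithm of (3) is $-f^2-g^2/2+O(|f|(f^2+g^2))$ for small $f$. Therefore

$$\mathbb Ee^{i\xi U+i\omega U'}\to e^{-\xi^2/2-\varsigma^2\omega^2/2}.$$

The inequality $1+2a^2\le(1+4(a+b)^2)(1+4b^2)$ gives, for large $n$,

$$|\mathbb Ee^{i\xi U+i\omega U'}|\le e^{\omega^2\sum f_j'^2}(1+2\xi^2F)^{-1}.$$

Dominated convergence in the inversion formula proves b). ∎

We now fix some notation. Translate $\mu$ so that it is centred, and write $x=\sum\sqrt{\lambda_j}\,x_je_j$ in the eigenbasis. Under $\mu$, the $x_j$ are independent standard normal variables. Put

$$T=t\,d^2(x,y),\qquad W=V-T,\qquad k(x,y)=V^pK(d(x,y)/h).$$

By (H3), $k$ is a function of $W$ with $k\asymp W^p\mathbf 1_{\{W>0\}}$. It defines the same weights as $K$. Let

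$$\kappa_x=\int k(x,y)\,\mu(dy),\qquad P_x(dy)=k(x,y)\,\mu(dy)/\kappa_x .$$

We compare $P_x$ with the Gaussian law $Q_x(dy)=e^{-T/2}\mu(dy)/Z(x)$, where

$$Z(x)=\prod_j(1-u_j)^{1/2}e^{-u_jx_j^2/2}.$$

Under $Q_x$,

$$y_j=u_jx_j+\sqrt{1-u_j}\,\zeta_j,\qquad T=\sum_j u_j\big(\sqrt{1-u_j}\,x_j-\zeta_j\big)^2.\tag{4}$$

Under $\mathbb Q=\mu(dx)Q_x(dy)$, the $y_j$ are therefore independent $N(0,v_j)$ variables. The law of $y$ has density $e^\ell$ with respect to $\mu$, where

$$\ell(y)=-\frac12\sum_j\Big(\log v_j+\frac{b_j}{v_j}y_j^2\Big).$$

Its relative entropy is $\mathbb E_{\mathbb Q}\ell=D$. Finally, put

$$\Pi_x=\frac{Z(x)e^{V/2}}{\tau},\qquad \mathcal G_A=\{x:\kappa_x\ge\Pi_x/A\},\qquad \bar\ell(x)=D+\sum_j b_j\Big(\gamma-\frac{u_j^2}{2v_j}\Big)(x_j^2-1).$$

By (1),

$$-\log\Pi_x=L+\frac12\sum_j u_j(x_j^2-1)+\log\tau.\tag{5}$$

**Lemma 3.3.**

*Assume (H1), (H3), (H5) and $h\to0$.*

*a) For large $n$ and all $x$, we have $\kappa_x+\phi_x(h)\le C\Pi_x$. The ratios $\Pi_X/\kappa_X$ and $\Pi_X/\phi_X(h)$ are bounded in probability.*

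*b) The law of $(\ell-\bar\ell(x))/\sqrt D$ under $P_x$ converges weakly to $N(0,\varsigma_2^2)$, in $\mu$-probability.*

*c) For large $n$ and $\mu$-almost every $y$,*
$$\int_{\mathcal G_A}\frac{k(x,y)}{\kappa_x}\,\mu(dx)\le CAe^{\ell(y)}.$$

**Proof:**

For bounded $g$,

$$\int g\,k\,d\mu=\tau\,\Pi_x\,\mathbb E_{Q_x}\big[g\,k\,e^{-W/2}\big].\tag{6}$$

By (2), (4) and Lemma 3.2 a), the density of $W$ under $Q_x$ is at most $C/\tau$. This gives $\kappa_x\le C\Pi_x$. All statements about $\phi_x(h)$ follow by taking $K=\mathbf 1_{[0,1)}$.

Write $\mathbb E_x$, $\operatorname{Var}_x$ and $\operatorname{Cov}_x$ for moments under $Q_x$. From (4),

$$\mathbb E_xT=V+\sum b_j(x_j^2-1),\qquad \mathbb E_x\ell=D-\sum\frac{b_ju_j^2}{2v_j}(x_j^2-1),$$

$$\operatorname{Var}_xT=\sum u_j^2\{2+4(1-u_j)x_j^2\},\qquad \operatorname{Cov}_x(\ell,T)=-\sum\frac{b_j^2}{v_j}(1-2u_jx_j^2),$$

$$\operatorname{Var}_x\ell=\sum\frac{b_j^2}{2v_j^2}\{(1-u_j)^2+2u_j^2(1-u_j)x_j^2\}.$$

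The last three quantities have $\mu$-means $\tau^2$, $-\gamma\tau^2$ and $\sigma_2^2+\gamma^2\tau^2$. All five have standard deviation $O(\sqrt D)$ under $\mu$. Put

$$\Xi=\ell-\mathbb E_x\ell+\gamma(T-\mathbb E_xT).$$

Then $\operatorname{Cov}_x(\Xi,T)$ has mean zero, $\operatorname{Var}_x\Xi$ has mean $\sigma_2^2$, and

$$\ell=\bar\ell(x)+\Xi+\gamma W.\tag{7}$$

Take $U=(T-\mathbb E_xT)/\tau$ and $U'=\Xi/\sqrt D$. Their quadratic coefficients are $O(D^{-1/2})$, and $\sum f_j^2\ge1/6$. The other hypotheses of Lemma 3.2 b) hold in $\mu$-probability, hence almost surely along subsequences. Consequently $\mathbb E_x[e^{i\omega U'};W\in dw]$ has density

$$\frac1\tau\Big\{e^{-\varsigma_2^2\omega^2/2}\,\Phi'\Big(\frac{V-\mathbb E_xT-w}{\tau}\Big)+o(1)\Big\},\tag{8}$$

where $o(1)$ is uniform in $w$ and tends to zero in $\mu$-probability.

The variable $(V-\mathbb E_XT)/\tau$ is bounded in probability. Taking $\omega=0$ in (8) and integrating over $1\le w\le2$ in (6) completes a).

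Next take $g=e^{i\omega U'}$ in (6) and divide by $\kappa_x$. By (8), the law of $U'$ under $P_x$ converges to $N(0,\varsigma_2^2)$. For $x\in\mathcal G_A$, the density of $W$ under $P_x$ is at most $CAw^pe^{-w/2}$ on $(0,\infty)$. Hence $\gamma W/\sqrt D$ is negligible, and b) follows from (7).

For c), Bayes' formula gives $e^{-T/2}\mu(dx)/Z(x)=e^{\ell(y)}\mathbb Q(dx\mid y)$. The integral in c) is thus at most

$$A\tau e^{\ell(y)}\,\mathbb E_{\mathbb Q}\big[k\,e^{-W/2}\mid y\big].$$

Given $y$, the $x_j$ are independent Gaussian variables with variances $(1-u_j)/v_j$. The quadratic coefficients of $T$ are then $u_j/v_j\in[u_j,4/3]$. By Lemma 3.2 a), the conditional density of $W$ is at most $C/\tau$, whatever $y$ is. This proves c). ∎

Part a), (2) and (5) give the announced relation $-\log\phi_X(h)=L+O_P(\sqrt L)$. The next lemma is the only place where the mixing coefficients are used.

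**Lemma 3.4.**

*For any deterministic Borel sets $H_n$, in probability,*

$$\frac1{n\kappa_X}\sum_{i=1}^n k(X,X_i)\mathbf 1_{H_n}(X_i)-P_X(H_n)\to0 .$$

**Proof:**

Fix $x\in\mathcal G_A$ and a level $w_0$. The terms with $W>w_0$ contribute at most $CA\int_{w_0}^\infty w^pe^{-w/2}dw$ in mean.

The remaining terms are bounded by $Cw_0^p$ and vanish outside a set of probability $\phi_x(h)$. Two bounded variables at lag $l$ have covariance at most $4\alpha(l)$ times the product of their supremum norms (see Rio (2000)). So the covariance of the remaining terms at lag $l$ is at most $Cw_0^{2p}\min\{\alpha(l),\phi_x(h)\}$ in absolute value.

Since $\phi_x(h)\le CA\kappa_x$, the variance of their normalized sum tends to zero in $\mu$-probability by (H4). Let $n$, then $w_0$, then $A$ tend to infinity. ∎

We can now prove the theorem. Fix $\eta>0$ and put

$$\Lambda^\pm=D+\sigma_1z_\delta+\sigma_2z_\rho\pm2\eta\sqrt D .$$

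The variable $(\bar\ell(X)-D)/\sqrt D$ converges in law to $N(0,\varsigma_1^2)$, because its coefficients tend to zero uniformly. For $G\sim N(0,\varsigma^2)$, including $\varsigma=0$, we have

$$\mathbb P(G>\varsigma z_\delta-\eta)>\delta>\mathbb P(G>\varsigma z_\delta+\eta),$$

and likewise with $\rho$ in place of $\delta$. By Lemma 3.3 b), there is therefore $\eta'>0$ such that, for large $n$,

$$\mu\{x:P_x(\ell>\Lambda^-)\ge\rho+3\eta'\}\ge\delta+3\eta',\tag{9}$$

$$\mu\{x:P_x(\ell>\Lambda^+)\le\rho-3\eta'\}\ge1-\delta+3\eta'.\tag{10}$$

By Lemma 3.4 and Markov's inequality, with probability tending to one, the following holds outside a set of $x$ of measure at most $\eta'$:

$$\sum_i k(x,X_i)\ge\frac{n\kappa_x}2,\qquad \Big|\sum_i w_i(x)\mathbf 1_{\{\ell(X_i)>\Lambda^\pm\}}-P_x(\ell>\Lambda^\pm)\Big|\le\eta'.\tag{11}$$

*Upper bound on the breakdown point.* Replace $Y_i$ by $M$ whenever $\ell(X_i)>\Lambda^-$. By (9), (11) and Lemma 3.1 b), this causes breakdown. Since $\int e^\ell d\mu=1$, the expected number of changes is at most $ne^{-\Lambda^-}$. Thus $\varepsilon_n^Y(\delta)\le e^{-\Lambda^-+\eta\sqrt D}$ with probability tending to one.

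*Lower bound.* Choose $A$ with $\mu(\mathcal G_A^c)\le\eta'$ for large $n$. Let $I$ be any set of at most $ne^{-\Lambda^+-\eta\sqrt D}$ indices. By Lemma 3.3 c),

$$\int_{\mathcal G_A}\frac1{n\kappa_x}\sum_{i\in I,\ \ell(X_i)\le\Lambda^+}k(x,X_i)\,\mu(dx)\le CAe^{-\eta\sqrt D}.$$

This bound holds almost surely, for all such $I$ at once. The integrand therefore exceeds $\eta'/2$ only on a subset of $\mathcal G_A$ of measure $o(1)$, uniformly in $I$.

Combine this with (10) and (11). Outside a set of measure at most $\delta-\eta'+o(1)$, the indices in $I$ have total weight at most $\rho-\eta'$. By Lemma 3.1 a), there is no breakdown. Hence $\varepsilon_n^Y(\delta)\ge e^{-\Lambda^+-\eta\sqrt D}$ with probability tending to one. Since $\eta$ is arbitrary, the theorem follows. ∎

The attack uses neither the responses nor the curves to be predicted. It selects the observations whose principal component scores are unusually small in the range $t\lambda_j\approx1$.

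### 3.2. Corrupted pairs

Put $c_j=\min(r\lambda_j,1)$ and $\sigma_3^2=\frac12\sum_j(u_j-c_j)^2$.

**Theorem 3.2.**

*Assume (H1)–(H6). Then $L-R\ge D$ and $\sigma_3=O(\sqrt D)$. For every $\delta\in(0,1)$ and $\rho\in(0,1/2]$,*

$$\log\frac1{\varepsilon_n^{XY}(\delta)}=L-R+\sigma_3z_\delta+o_P(\sqrt D).$$

**Proof:**

Under $\mathbb Q$, the mean squared distance is $h^2$. The mutual information is $\frac12\sum\log\{v_j/(1-u_j)\}=L-D$. Hence $R\le L-D$. The bound on $\sigma_3$ follows from (2) and the next lemma.

**Lemma 3.5.**

*Let $N=\#\{j:r\lambda_j\ge2\}$. Under (H6), as $h\to0$,*

$$r\asymp t,\qquad N\asymp\sum c_j^2\asymp\tau^2,\qquad |u_j-c_j|\le Cb_j .$$

**Proof:**

Put $\Delta(s)=\sum\min(\lambda_j,1/s)$ and $N_s=\#\{j:s\lambda_j\ge2\}$. For large $s$, (H6) gives

$$s\Delta(s)\le N_s+s\lambda_{N_s+1}\{1+C(N_s+1)\}\le C'N_s .$$

Therefore $N\le\sum c_j^2\le r\Delta(r)\le C'N$. Moreover, $-s\Delta'(s)\ge N_s/s\ge\Delta(s)/C'$ almost everywhere. Thus $s^{1/C'}\Delta(s)$ is eventually nonincreasing.

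By (1), $\Delta(t)/2\le h^2=\Delta(r)\le2\Delta(t)$. It follows that $r\asymp t$, hence $c_j\asymp u_j$ and $\sum c_j^2\asymp\tau^2$.

Finally, choose a constant $C_0\ge\max(1,t/r)$. If $t\lambda_j\le C_0$, both $u_j$ and $c_j$ are $O(b_j)$. Otherwise $c_j=1$ and $1-u_j\le2b_j$. ∎

Put $T^*=rd^2(x,y)$, $V^*=rh^2=\sum c_j$ and $W^*=V^*-T^*=(r/t)W$. Define

$$J(x)=R+\frac12\sum_j c_jx_j^2,\qquad \Gamma(x)=L-R+\frac12\sum_j(u_j-c_j)(x_j^2-1).$$

By (5),

$$e^{\Gamma(x)}\,\tau\Pi_x=e^{-J(x)+V^*/2}.\tag{12}$$

Let $\mu^*$ be the Gaussian law with independent coordinates $y_j\sim N(0,a_j)$, where $a_j=(1-1/(r\lambda_j))_+$. Put $\phi_x^*=\mu^*\{y:1\le W^*\le2\}$.

**Lemma 3.6.**

*a) For large $n$, every $y\in\mathcal F$ and every real $\Lambda$,*
$$\int_{\mathcal G_A\cap\{\Gamma\le\Lambda\}}\frac{k(x,y)}{\kappa_x}\,\mu(dx)\le CAe^\Lambda .$$

*b) The ratio $e^{\Gamma(X)}\Pi_X/\phi_X^*$ is bounded in probability.*

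**Proof:**

a) By (12) and $r\asymp t$, on the domain of integration,

$$\frac{k(x,y)}{\kappa_x}\le CA\tau e^\Lambda\,(W^*)^pe^{-W^*/2}\mathbf 1_{\{W^*>0\}}\;e^{J(x)-T^*/2}.$$

Consider the product measure $e^{J(x)-T^*/2}\mu(dx)$. Its $j$th factor is $N(y_j,1/(r\lambda_j))$ if $r\lambda_j\ge1$. Otherwise it is $e^{-c_j(1-c_j)y_j^2/2}$ times $N(c_jy_j,1)$. The measure is thus a Gaussian law multiplied by a constant at most one.

Under this Gaussian law, $T^*$ has quadratic coefficients $c_j$. By Lemmas 3.2 a) and 3.5, its density is at most $C/\tau$. Integration proves a).

b) A coordinatewise Gaussian integral gives $\int e^{-T^*/2}\mu^*(dy)=e^{-J(x)}$. Under the probability $Q_x^*(dy)=e^{J(x)-T^*/2}\mu^*(dy)$, we can write

$$T^*=\sum_j c_j\big(\sqrt{1-a_j}\,x_j-\sqrt{a_j}\,\zeta_j\big)^2 .$$

Note that $c_j=1$ whenever $a_j>0$. The mean of $T^*$ is $V^*+\sum c_j(1-a_j)(x_j^2-1)$, which is $V^*+O_P(\tau)$ at $x=X$. Its variance is

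$$\sum_j\{2a_j^2+4a_j(1-a_j)x_j^2\},$$

which is $(1+o_P(1))\sum a_j(4-2a_j)$ at $x=X$. We have $a_j\ge1/2$ for $N$ indices. By Lemma 3.5, both $\sum a_j^2$ and $\sum a_j(4-2a_j)$ are therefore of order $\tau^2$.

Lemma 3.2 b), with $U'=0$, now shows that $1/\{\tau Q_X^*(1\le W^*\le2)\}$ is bounded in probability. By (12),

$$\phi_x^*=e^{\Gamma(x)}\tau\Pi_x\,\mathbb E_{Q_x^*}\big[e^{-W^*/2};\,1\le W^*\le2\big],$$

which proves b). ∎

Fix $\eta>0$ and now put $\Lambda^\pm=L-R+\sigma_3z_\delta\pm\eta\sqrt D$. Along a subsequence on which $\sigma_3/\sqrt D$ converges, $(\Gamma(X)-L+R)/\sqrt D$ has a possibly degenerate normal limit. Hence, for some $\eta'>0$ and large $n$,

$$\mu(\Gamma\ge\Lambda^-)\ge\delta+3\eta',\qquad \mu(\Gamma\le\Lambda^+)\ge1-\delta+3\eta'.\tag{13}$$

*Lower bound on the breakdown point.* Choose $A$ with $\mu(\mathcal G_A^c)\le\eta'$, and replace at most $ne^{-\Lambda^+-\eta\sqrt D}$ pairs in any way. Apply Lemma 3.6 a) to all removed curves and all inserted curves. On $\mathcal G_A\cap\{\Gamma\le\Lambda^+\}$, the sum of their values $k(x,\cdot)$ is at most $\rho n\kappa_x/8$, except on a set of measure $O(e^{-\eta\sqrt D})$.

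Where the first inequality in (11) also holds, the inserted curves have weight at most

$$\frac{\rho/8}{1/2-\rho/8}<\frac\rho2 .$$

By (13), the excluded $x$ have measure at most $\delta-\eta'+o(1)$. Lemma 3.1 a) rules out breakdown. Thus $\varepsilon_n^{XY}(\delta)\ge e^{-\Lambda^+-\eta\sqrt D}$ with probability tending to one.

*Upper bound.* By (13), Lemmas 3.3 a) and 3.6 b), and (H4), there are a constant $A$ and sets $\mathcal X_n$ with $\mu(\mathcal X_n)\ge\delta+\eta'$ such that

$$\phi_x^*\ge e^{\Lambda^-}\Pi_x/A,\qquad n\Pi_x\ge A\qquad(x\in\mathcal X_n).$$

Since $\phi_x^*\le1$, this implies $ne^{-\Lambda^-}\ge1$. Put $m=\lceil ne^{-\Lambda^-+\eta\sqrt D}\rceil$. Then $m\le2ne^{-\Lambda^-+\eta\sqrt D}$, and $m\le n$ for large $n$ because $L-R\ge D$.

Replace the first $m$ pairs by $(X_i^*,M)$, with the $X_i^*$ drawn independently from $\mu^*$. For $x\in\mathcal X_n$, the number of inserted curves with $1\le W^*\le2$ is binomial, with mean at least $e^{\eta\sqrt D}n\Pi_x/A\to\infty$. Each such curve has $k\ge c$, since $r\asymp t$. The sum of $k(x,X_i)$ over the original sample has mean $n\kappa_x\le Cn\Pi_x$.

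The weight of the inserted curves therefore tends to one in probability, uniformly over $x\in\mathcal X_n$. By Fubini's theorem, with probability tending to one it exceeds $\rho$ on a set of measure at least $\delta$. Lemma 3.1 b) gives breakdown, so $\varepsilon_n^{XY}(\delta)\le2e^{-\Lambda^-+\eta\sqrt D}$. Letting $\eta\to0$ completes the proof. ∎

## 4. Applications

### 4.1. Polynomially decaying eigenvalues

**Corollary 4.1.**

*Assume (H1)–(H4), and let $\lambda_j$ be regularly varying with index $-1/q$, where $0<q<1$. Then*

$$\varepsilon_n^Y(\delta)=\phi(h)^{c_Y+o_P(1)},\qquad \varepsilon_n^{XY}(\delta)=\phi(h)^{c_{XY}+o_P(1)},$$

*where*

$$c_Y=\frac{4\sin^2(\pi q/6)-q^2}{1-q^2},\qquad c_{XY}=1-\Big(\frac{\sin\pi q}{\pi q(1-q^2)}\Big)^{1/(1-q)}.$$

*Moreover, $\sigma_1,\sigma_2,\sigma_3$ are all of exact order $\sqrt L$.*

**Proof:**

Assumption (H5) holds because $\lambda_{j+1}/\lambda_j\to1$, and (H6) holds by Karamata's theorem. Let $n_t=\#\{j:t\lambda_j\ge1\}$. Then $t\lambda_{\lceil n_ts\rceil}\to s^{-1/q}$ for $s>0$. Potter's bounds (see Bingham et al. (1987)) and dominated convergence give

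$$\frac1{n_t}\sum_j g(t\lambda_j)\to\int_0^\infty g(s^{-1/q})\,ds\tag{14}$$

for every continuous $g$ with $|g(a)|\le C\log(1+a)$.

Put $C_q=\pi/\sin\pi q$. For $z\notin(-\infty,0]$,

$$\int_0^\infty\log(1+zs^{-1/q})\,ds=C_qz^q .$$

Applying $z\,\partial_z$ once and twice at $z=1$ gives $\sum u_j\sim n_tC_qq$ and $\sum b_j\sim n_tC_qq^2$. Also, with $a=t\lambda_j$,

$$1-b_j=\frac{(1+e^{i\pi/3}a)(1+e^{-i\pi/3}a)}{(1+a)^2}.$$

Consequently,

$$V\sim n_tC_q\,q(1+q),\qquad L\sim\tfrac12n_tC_q(1-q^2),\qquad D\sim\tfrac12n_tC_q\{2-2\cos(\pi q/3)-q^2\}.$$

Thus $D/L\to c_Y$. This is positive, since $\sin(\pi q/6)>q/2$ by concavity.

Let $z$ be a limit point of $r/t$, which is positive and finite by Lemma 3.5. Along the corresponding subsequence, (14) gives $V^*\sim n_tz^q/(1-q)$ and $R\sim n_tz^q/(2q)$. Since $V^*/V=r/t$, we obtain $z^{q-1}=C_qq(1-q^2)$. This determines $z$ and shows that $R/L\to z=1-c_{XY}$. Theorems 3.1 and 3.2 give the two exponents.

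Finally, $\gamma$ converges by (14). The quadratic part of $\Xi$ shows that

$$\sigma_2^2\ge2\sum_j u_j^2\Big(\gamma-\frac{(1-u_j)^2}{2v_j}\Big)^2 .$$

Apply (14) to this sum and to $\sigma_1^2$ and $\sigma_3^2$. In each case the limiting integrand is nonnegative and not identically zero, which proves the last assertion. ∎

For Brownian motion in $L^2[0,1]$ we have $q=1/2$ and $n_t\sim\sqrt t/\pi$. Hence $L\sim9/(32h^2)$, and

$$c_Y=\frac{7-4\sqrt3}{3}\approx0.0239,\qquad c_{XY}=1-\frac{64}{9\pi^2}\approx0.2795 .$$

If $L\sim b\log n$ and (H4) holds, the number of corrupted observations needed for breakdown is $n^{1-bc_Y+o_P(1)}$ for responses and $n^{1-bc_{XY}+o_P(1)}$ for pairs.

The second-order term measures the benefit of the MAD. Replacing it by a scale with $\rho<1/2$ multiplies $\varepsilon_n^Y(\delta)$ by $\exp\{-(z_\rho+o_P(1))\sigma_2\}$, which tends to zero. For corrupted pairs, the choice of $\rho$ has no effect at this order.

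### 4.2. The least favourable Gaussian design

**Corollary 4.2.**

*Under (H1)–(H5), we have $\varepsilon_n^Y(\delta)\ge\phi(h)^{1/3+o_P(1)}$. There are a Gaussian law and a bandwidth sequence for which equality holds.*

**Proof:**

The inequality follows from Theorem 3.1, because $D\le L/3$ by (2).

For equality, put $N_1=2$ and $N_{k+1}=2^{N_k}$. Let the $k$th block of the spectrum consist of $N_k$ eigenvalues equal to $2^{-k}/N_k$, and take $t=2^kN_k/k$. On that block $t\lambda_j=1/k$. It therefore contributes $(\frac34+o(1))N_k/k^2$ to $L$ and $(\frac14+o(1))N_k/k^2$ to $D$.

The earlier blocks contribute $O(kN_{k-1}^2)$ to $L$, and the later blocks contribute $O(t^2/N_{k+1})$. Both are negligible, so $D\to\infty$ and $D/L\to1/3$. Take independent curves, and let $h_n$ run through the corresponding bandwidths so slowly that $L=o(\log n)$. Then (H4) holds, and Theorem 3.1 applies. ∎

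## 5. Conclusion

For Gaussian curves under (H1)–(H5), the breakdown point against corrupted responses is governed by the relative entropy $D$. Under (H6) as well, the breakdown point against corrupted pairs is $\phi(h)e^{R}$ to first logarithmic order. The local breakdown point of the scale changes neither leading term. These are asymptotic statements, and the Brownian exponent $c_Y$ is small. They do not conflict with the good behaviour that Mebsout et al. (2020) observe on 300 curves with a finite-rank semi-metric.

The loss of robustness comes from the overlap of the balls. If the balls are replaced by the cells of a partition, Lemma 3.1 shows that $m$ corrupted responses can spoil only cells containing at most $2m/\rho$ observations in total. It remains open to find the corresponding exponents for non-Hilbertian distances, such as the supremum norm, and for bandwidths chosen by cross-validation on the corrupted sample.

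## REFERENCES

Azzedine, N., Laksaci, A. and Ould-Saïd, E. (2008). On robust nonparametric regression estimation for a functional regressor, Statistics & Probability Letters, Vol. 78, pp. 3216-3221.

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular Variation*, Cambridge University Press.

Boente, G. and Fraiman, R. (1989). Robust nonparametric regression estimation, J. Multivariate Anal., Vol. 29, pp. 180-198.

Boente, G. and Vahnovan, A. (2015). Strong convergence of robust equivariant nonparametric functional regression estimators, Statistics & Probability Letters, Vol. 100, pp. 1-11.

Dereich, S. (2003). Small ball probabilities around random centers of Gaussian measures and applications to quantization, J. Theoret. Probab., Vol. 16, pp. 427-449.

Dereich, S. and Lifshits, M.A. (2005). Probabilities of randomly centered small balls and quantization in Banach spaces, Ann. Probab., Vol. 33, pp. 1397-1421.

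Donoho, D.L. and Huber, P.J. (1983). The notion of breakdown point, in *A Festschrift for Erich L. Lehmann*, Wadsworth, pp. 157-184.

Ferraty, F. and Vieu, Ph. (2006). *Nonparametric Functional Data Analysis*, Springer.

Kolmogorov, A.N. (1956). On the Shannon theory of information transmission in the case of continuous signals, IRE Trans. Inform. Theory, Vol. 2, pp. 102-108.

Kontoyiannis, I. and Zamir, R. (2006). Mismatched codebooks and the role of entropy coding in lossy data compression, IEEE Trans. Inform. Theory, Vol. 52, pp. 1922-1938.

Kostina, V. and Verdú, S. (2012). Fixed-length lossy compression in the finite blocklength regime, IEEE Trans. Inform. Theory, Vol. 58, pp. 3309-3338.

Luschgy, H. and Pagès, G. (2004). Sharp asymptotics of the functional quantization problem for Gaussian processes, Ann. Probab., Vol. 32, pp. 1574-1599.

Mebsout, M., Attouch, M.K. and Fetitah, O. (2020). Nonparametric M-regression with scale parameter for functional dependent data, Applications and Applied Mathematics, Vol. 15, No. 2, pp. 846-874.

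Newman, C.M., Rinott, Y. and Tversky, A. (1983). Nearest neighbors and Voronoi regions in certain point processes, Adv. Appl. Probab., Vol. 15, pp. 726-751.

Preiss, D. (1981). Gaussian measures and the density theorem, Comment. Math. Univ. Carolin., Vol. 22, pp. 181-193.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data, J. Mach. Learn. Res., Vol. 11, pp. 2487-2531.

Rio, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer.

Rozovskii, L.V. (2009). On Gaussian measure of balls in a Hilbert space, Theory Probab. Appl., Vol. 53, pp. 357-364.

Zamir, R. and Rose, K. (2001). Natural type selection in adaptive lossy compression, IEEE Trans. Inform. Theory, Vol. 47, pp. 99-111.

Zhao, P. and Wan, Z. (2024). Robust nonparametric regression under poisoning attack, Proceedings of the AAAI Conference on Artificial Intelligence, Vol. 38; arXiv:2305.16771.
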